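\documentclass[aps,prb,onecolumn,notitlepage,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wg}{Wg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Universal spectral edges and optimal gaps in noisy unitary Kraus maps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
S\'a, Ribeiro, Can, and Prosen found that a Haar-random unitary, diluted with probability $p$ by $d$ random Kraus operators, has its decaying modes in an annulus of radii $R_\pm^2=(1-p)^2\pm p^2/d$, which turns into a disk at large $p$. One may ask how much of this depends on the randomness of the noise, and whether other noise relaxes faster. Here, we compose a Haar-random unitary with an arbitrary channel independent of it. We prove that the outer radius is the square root of the unitarity of the channel, up to an error that vanishes in probability in large dimension, uniformly over all channels. For well-conditioned noise, the inverse channel determines the inner radius in the same way. It follows that no independent noise with error probability $p$ and $d$ error operators brings $R_+^2$ asymptotically below $(1-p)^2+p^2/d$, so the random ensemble has the optimal gap. For any dissipator preceded by its own Haar-random unitary, both radii keep their form until the hole closes, with $1/d$ replaced by the unitarity of the dissipator. The disk phase is not universal: we give a dissipator for which the hole closes at the same point and then reopens. Finally, if the unitary may be chosen too, the smallest asymptotic value of $R_+^2$ for qubit systems and $p\le1/2$ is exactly $(1-p)^2-p^2$. It is attained by a Clifford unitary with one dephased qubit.
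\end{abstract}

\maketitle

\section{Introduction}

A periodically driven quantum processor applies the same unitary many times, and each application is followed by some noise. One period is described by a Kraus map, whose eigenvalues are the decay factors of the modes of the system. Leaving aside the steady state, the largest modulus $R_+$ sets the spectral gap $\Delta=-\log R_+$, and the smallest modulus $R_-$ sets the shortest lifetime.

Random matrix theory predicts these quantities when the dynamics is complex (see Ref.~\cite{review} for a review). Following work on structureless random channels~\cite{bruzda}, S\'a, Ribeiro, Can, and Prosen~\cite{SRCP} studied an $N\times N$ Haar-random unitary that is replaced, with probability $p$, by a random channel with $d$ Kraus operators. Using an effective model and exact diagonalization, they found an annular spectrum with
\begin{equation}\label{eq:SRCP}
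R_\pm^2=(1-p)^2\pm p^2/d,
\end{equation}
which becomes a disk at $p_c=1/(1+1/\sqrt d)$. These \emph{diluted unitaries} have since been used to fit spectra measured on superconducting processors~\cite{wold} and have been extended to other unitary dynamics~\cite{matsoukas,pereira}.

Neither the noise of a device nor engineered dissipation is drawn from the Haar measure. This raises two questions:
\begin{itemize}
\item[(i)] Which property of the noise determines the radii?
\item[(ii)] At given $p$ and $d$, how much can the gap be increased by a better choice of the noise, or of the unitary?
\end{itemize}

A candidate answer to question (i) comes from the single-ring theorem~\cite{feinberg,GKZ,GZ,BG}. For a fixed matrix times a Haar unitary, it expresses the radii through the Hilbert-Schmidt norms of the matrix and of its inverse. The corresponding estimate of $R_+$ for channels was proposed by Aravinda, Rather, and Lakshminarayan~\cite{aravinda}, and both radii were tested numerically by Vijaywargia and Lakshminarayan~\cite{vijay}. The theorem, however, needs a Haar unitary of dimension $N^2$, as in the effective model of Ref.~\cite{SRCP}. The physical evolution $U\otimes U^*$ has only $N^2$ random parameters instead of $N^4$.

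The rigorous results we know of concern particular ensembles of random Kraus operators, and they bound $R_+$ from above~\cite{hastings,GJN,LY,BC,timhadjelt}. Question (ii) requires a lower bound. Timhadjelt~\cite{timhadjelt} proved one for the singular values of powers of a channel, and pointed out that it does not transfer to the eigenvalues. For classical chains, Bordenave, Qiu, and Zhang~\cite{BQZ} bounded from above the second eigenvalue of a sparse bistochastic matrix times a random permutation. Bordenave and Zhu~\cite{BZ} recently obtained a sharp lower bound for random directed graphs from the fluctuations of traces of high powers. We use their strategy, together with Weingarten calculus as in Benaych-Georges' treatment of the single-ring edges~\cite{BG}.

The goal of this paper is to address both questions rigorously as $N\to\infty$. For Haar-random $U$ and \emph{every} noise channel independent of it, we prove that $R_+^2$ is asymptotically the unitarity of the noise. This quantity was introduced in randomized benchmarking~\cite{wallman}, where it governs the decay of purity when a fresh unitary is drawn at each step. No assumption on Kraus rank, unitality, or locality is needed. For well-conditioned noise we also determine $R_-$. The new ingredient is an estimate showing that complete positivity and trace preservation alone suppress the nonleading terms of the Weingarten expansion.

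For question (ii) we obtain two sharp bounds:
\begin{equation}\label{eq:summary}
R_+^2+o(1)\ \geq\
\begin{cases}
(1-p)^2+p^2/d, & \text{Haar-random $U$, independent noise},\\[2pt]
(1-p)^2-p^2, & \text{arbitrary $U$ and noise, $p\le1/2$}.
\end{cases}
\end{equation}
The first holds with probability tending to one and is attained by the ensemble of Ref.~\cite{SRCP}. The second is deterministic and is attained by an explicit Clifford map. We also construct a dissipator that follows Eq.~\eqref{eq:SRCP} up to $p_c$, but whose hole reopens soon afterwards. All our results concern the edges of the spectrum. We do not determine the eigenvalue density between them.

Section~\ref{sec:model} defines the model and states a general edge theorem. We treat Haar-random unitaries in Sec.~\ref{sec:haar} and arbitrary unitaries in Sec.~\ref{sec:any}, and conclude in Sec.~\ref{sec:conclusions}. The edge theorem is proved in the Appendix.

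\section{Noisy Unitary Kraus Maps}
\label{sec:model}

Let $U$ be an $N\times N$ unitary, $N\ge2$, and write $\cU(X)=UXU^\dagger$. The noise $\Lambda$ is a channel, i.e., a completely positive trace-preserving map. We study
\begin{equation}\label{eq:model}
\Phi=\Lambda\,\cU .
\end{equation}
Diluted unitaries are the case
\begin{equation}\label{eq:diluted}
\Lambda=(1-p)\,\id+p\,\Psi,\qquad \Psi(X)=\sum_{j=1}^dE_jXE_j^\dagger,\qquad \sum_{j=1}^d E_j^\dagger E_j=\openone .
\end{equation}
The Kraus operators of $\Phi$ are then $\sqrt{1-p}\,U$ and $\sqrt p\,M_j$, where $M_j=E_jU$. In Ref.~\cite{SRCP}, the $M_j$ are the blocks of a Haar isometry $\mathbb C^N\to\mathbb C^{Nd}$ independent of $U$. By invariance of the Haar measure, the same is true of the $E_j$. That ensemble is therefore an instance of Eq.~\eqref{eq:model} with $\Lambda$ independent of $U$.

Let $\cD(X)=\Tr(X)\openone/N$, and let $Q=\id-\cD$ be the projector onto the traceless matrices. These form an invariant subspace of $\Phi$. By the \emph{spectrum} we always mean the $N^2-1$ eigenvalues on this subspace, and $R_+$ and $R_-$ are their largest and smallest moduli.

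The normalized Choi matrix of a superoperator $A$ is
\begin{equation}
J(A)_{ba,b'a'}=\frac1N\,\langle b|A\big(|a\rangle\langle a'|\big)|b'\rangle .
\end{equation}
All our superoperators preserve Hermiticity, so $J(A)$ is Hermitian. We set
\begin{equation}
\langle A,B\rangle=\Tr J(A)J(B)=\frac{1}{N^2}\Tr A^\dagger B,\qquad v(A)=\langle A,A\rangle^{1/2}.
\end{equation}
The \emph{unitarity} of a trace-preserving map is $u(\Lambda)=v(\Lambda Q)^2$, which agrees with Ref.~\cite{wallman} up to a factor $1-N^{-2}$. We have $v(\Lambda)^2=u(\Lambda)+v(\Lambda\cD)^2$ and $J(\Lambda\cD)=\Lambda(\openone/N)\otimes\openone/N$. For a channel, $J(\Lambda)$ is a density matrix, and hence
\begin{equation}\label{eq:purity}
\Tr J(\Lambda)^2-\frac1N\le u(\Lambda)\le \Tr J(\Lambda)^2\le 1 .
\end{equation}

We need one more norm. A \emph{flattening} of $J(A)$ is a matrix obtained by dividing its four indices into row and column indices. Every flattening has operator norm at most $v(A)$. Let $f(A)$ be the largest operator norm of the four flattenings in which $b$ is a row index and $a$ is a column index. Both $v$ and $f$ are unchanged if $A$ is composed with unitary channels on either side.

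For a channel, $f$ is always small. We say that a map has \emph{weight} at most $K$ if it equals $\sum_i c_i\Lambda_i$, with channels $\Lambda_i$ and real coefficients satisfying $\sum_i|c_i|\le K$.

\begin{lemma}\label{lem:flat}
If $\Theta$ is completely positive, then $f(\Theta)^2\le N^{-2}\|\Theta^\dagger(\openone)\|\Tr\Theta(\openone)$. If $\Theta$ has weight at most $K$, then $f(\Theta Q)\le 2K/\sqrt N$.
\end{lemma}

\begin{proof}
Let $F_\mu$ be Kraus operators of a completely positive $\Theta$. Each of the four flattenings of $NJ(\Theta)$ has the form $\sum_\mu F_\mu\otimes G_\mu$, where $G_\mu$ is the complex conjugate of $F_\mu$ arranged as a matrix, its transpose, a row, or a column. The operator Cauchy-Schwarz inequality gives
\begin{equation}
\Big\|\sum_\mu F_\mu\otimes G_\mu\Big\|^2\le\Big\|\sum_\mu F_\mu^\dagger F_\mu\Big\|\,\Big\|\sum_\mu G_\mu G_\mu^\dagger\Big\|\le\|\Theta^\dagger(\openone)\|\,\Tr\Theta(\openone).
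\end{equation}
In particular, $f\le N^{-1/2}$ for a channel. The second claim follows because $\Lambda_iQ=\Lambda_i-\Lambda_i\cD$ is a difference of two channels.
\end{proof}

Our results on Haar-random unitaries rest on the following theorem, which does not require complete positivity.

\begin{theorem}\label{thm:edge}
Let $A=QAQ$ preserve Hermiticity, with $v(A)\le1$ and $f(A)\le\eps$, where $\eps\ge N^{-1/2}$. Let $\ell$ be an integer with $\max(2,\log N)\le\ell\le\eps^{-1/20}$, and put $\eta=\sqrt{(\log N)/\ell}$. For Haar-random $U$, the following hold with probability at least $1-C/\sqrt\ell$, where $C$ is an absolute constant.
\begin{itemize}
\item[(a)] All eigenvalues of $A\cU$ have modulus at most $1+\eta^2$.
\item[(b)] If $v(A)=1$, every point of the unit circle is within $11\eta$ of an eigenvalue.
\end{itemize}
\end{theorem}

For a sequence of maps with $N\to\infty$, we call the circle of radius $r_N$ the \emph{outer edge} if, in probability, $R_+/r_N\to1$ and the largest distance from a point of the circle to the spectrum is $o(r_N)$. The \emph{inner edge} is defined likewise with $R_-$. Apply Theorem~\ref{thm:edge} to $A/v(A)$, with the smallest allowed $\eps$ and the largest allowed $\ell$. It shows that the outer edge of $A\cU$ has radius $v(A)$ whenever
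\begin{equation}\label{eq:criterion}
f(A)/v(A)=o\big((\log N)^{-20}\big).
\end{equation}

\section{Haar-Random Unitary Dynamics}
\label{sec:haar}

In this section, $U$ is Haar-random. Noise that is random and independent of $U$ is covered by conditioning on it.

\subsection{Outer Edge}

\subsubsection{Arbitrary noise}

\begin{theorem}\label{thm:outer}
There is an absolute constant $N_0$ such that, for $N\ge N_0$ and every channel $\Lambda$,
\begin{equation}\label{eq:outer}
\Pr\Big(\big|R_+-\sqrt{u(\Lambda)}\big|>N^{-1/200}\Big)\le N^{-1/200}.
\end{equation}
If $Nu(\Lambda)/(\log N)^{40}\to\infty$, then the circle of radius $\sqrt{u(\Lambda)}$ is the outer edge. In particular, $\Delta+\frac12\log u(\Lambda)\to0$ in probability in that case.
\end{theorem}

\begin{proof}
Write $u=u(\Lambda)$. Lemma~\ref{lem:flat} gives $f(\Lambda Q)\le2/\sqrt N$, so the second claim follows from Eq.~\eqref{eq:criterion}. For the first, let $w=\max(\sqrt u,N^{-1/4})\le1$. Apply Theorem~\ref{thm:edge} to $\Lambda Q/w$ with $\eps=2N^{-1/4}$ and $\ell=\lfloor\eps^{-1/20}\rfloor$. The failure probability is $O(N^{-1/160})$, and $\eta=O(N^{-1/160}\sqrt{\log N})$. If $w=\sqrt u$, we obtain $|R_+-\sqrt u|\le11\eta$. Otherwise, both $R_+$ and $\sqrt u$ are at most $2N^{-1/4}$.
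\end{proof}

The condition on $u$ in the second claim is optimal up to the logarithm. To see this, let $P$ be a projector of rank $N/2$ and take
\begin{equation}
\Lambda(X)=\Tr(PX)\,|1\rangle\langle1|+\Tr[(\openone-P)X]\,|2\rangle\langle2| .
\end{equation}
Then $u=1/(2N)$, but $\Lambda Q$ has rank one, so the spectrum contains at most one nonzero eigenvalue.

\subsubsection{Optimality of the random ensemble}

\begin{corollary}\label{cor:lower}
Let $N\ge N_0$, and let $\Lambda$ be any noise of the form~\eqref{eq:diluted}. With probability at least $1-N^{-1/200}$,
\begin{equation}\label{eq:lower}
R_+\ge\sqrt{(1-p)^2+p^2/d}-2N^{-1/200}.
\end{equation}
For any channel $\Lambda$ with $k$ Kraus operators, $R_+\ge k^{-1/2}-2N^{-1/200}$ with the same probability.
\end{corollary}

\begin{proof}
The Choi matrix of a channel with $k$ Kraus operators is a density matrix of rank at most $k$, so its purity is at least $1/k$. For the noise~\eqref{eq:diluted},
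\begin{equation}\label{eq:puritydiluted}
\Tr J(\Lambda)^2=(1-p)^2+\frac{2p(1-p)}{N^2}\sum_j|\Tr E_j|^2+p^2\Tr J(\Psi)^2\ge(1-p)^2+\frac{p^2}{d}.
\end{equation}
Both claims now follow from Eqs.~\eqref{eq:purity} and~\eqref{eq:outer}.
\end{proof}

The outer radius in Eq.~\eqref{eq:SRCP} is thus a lower bound for all independent noise of the form~\eqref{eq:diluted}. Its minimum over $p$, which is $(d+1)^{-1/2}$~\cite{SRCP}, is a lower bound for all independent noise with $d+1$ Kraus operators.

Equality holds in Eq.~\eqref{eq:puritydiluted} if $\Tr E_j=0$ and $\Tr E_i^\dagger E_j=N\delta_{ij}/d$, so the optimum does not require random errors. For example, depolarizing noise on a single qubit, however large the system, has asymptotically the same gap as the fully connected ensemble with $d=3$.

\subsubsection{Local noise and local circuits}

Noise acting on every site has exponentially small unitarity, but Eq.~\eqref{eq:criterion} still applies.

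\begin{corollary}
Let $\Lambda_1$ be a fixed channel on a qudit whose output is not independent of its input state, and let $\Lambda=\Lambda_1^{\otimes L}$. Then $\Delta-\frac L2S_2\to0$ in probability as $L\to\infty$, where $S_2=-\log\Tr J(\Lambda_1)^2$.
\end{corollary}

\begin{proof}
Put $v_1=v(\Lambda_1)$ and $v_0=v(\Lambda_1\cD)$. By assumption, $v_0<v_1$. We also have $f(\Lambda_1)<v_1$, because none of the four flattenings has rank one. Rank one for $b|aa'b'$ or $bb'|aa'$ would make the output constant. Rank one for $ba'b'|a$ contradicts the fact that the input marginal of $J(\Lambda_1)$ is maximally mixed. The flattening $ba'|ab'$ is the partial transpose of $J(\Lambda_1)$. If it had rank one, it would be a pure state with positive partial transpose, hence a product state, with the same contradiction.

The flattenings of $J(\Lambda)$ are tensor powers of those of $J(\Lambda_1)$. Therefore $f(\Lambda Q)\le f(\Lambda_1)^L+v_0^L$, while $u(\Lambda)=v_1^{2L}-v_0^{2L}$, and Eq.~\eqref{eq:criterion} holds.
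\end{proof}

The unitary can be made local too. The proof of Theorem~\ref{thm:edge} only requires that $\E[U^{\otimes m}\otimes U^{*\otimes m}]$ be within $N^{-3m-1}$ of its Haar value, entry by entry, for $m\le8\ell^2$. On $L$ qubits, random nearest-neighbor circuits achieve accuracy $\xi$ for these moments with a number of gates polynomial in $L$, $m$, and $\log(1/\xi)$~\cite{BHH}. Capping $\ell$ at $L^2$, we see that the criterion~\eqref{eq:criterion} remains valid when $U$ is such a circuit of sufficiently large polynomial size.

\subsection{Inner Edge}

If $\Lambda$ is invertible, $\Phi^{-1}$ has the same spectrum as $\Lambda^{-1}\cU^{-1}$, and $U^\dagger$ is Haar-random. Hence the inner edge has radius $u(\Lambda^{-1})^{-1/2}$ whenever $\Lambda^{-1}Q$ satisfies Eq.~\eqref{eq:criterion}. Since $\Lambda^{-1}$ is generally not a channel, this condition has to be checked.

\subsubsection{Well-conditioned noise}

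\begin{theorem}\label{thm:inner}
Fix $K>1$. Let $\Lambda$ be invertible channels such that either (a) $\Lambda^{-1}$ has weight at most $K$, or (b) all singular values of the superoperator $\Lambda$ lie in $[1/K,K]$. Then the circle of radius $u(\Lambda^{-1})^{-1/2}$ is the inner edge.
\end{theorem}

\begin{proof}
The eigenvalues of $\Lambda^{-1}$ have modulus at least one, so $u(\Lambda^{-1})\ge1-N^{-2}$. It suffices to show that $f(\Lambda^{-1}Q)=O(N^{-c})$ for some $c>0$. In case (a), this is Lemma~\ref{lem:flat}. In case (b), write
\begin{equation}
\Lambda^{-1}=K^{-2}\sum_{k\ge0}\big(\id-K^{-2}\Lambda^\dagger\Lambda\big)^k\Lambda^\dagger .
\end{equation}
The $k$th term has operator norm at most $(1-K^{-4})^k$, and this norm dominates $v$ and $f$. The same term is a signed sum of $2^k$ completely positive maps $\Theta$ of operator norm at most one. For such maps, $\|\Theta^\dagger(\openone)\|\le\sqrt N$ and $\Tr\Theta(\openone)\le N$, so $f(\Theta)\le N^{-1/4}$ by Lemma~\ref{lem:flat}. The same holds for $\Theta\cD$. Therefore
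\begin{equation}
f(\Lambda^{-1}Q)\le\sum_{k\ge0}\min\big\{2^{k+1}N^{-1/4},\,(1-K^{-4})^k\big\}=O(N^{-c}).\qedhere
\end{equation}
\end{proof}

Case (a) includes every diluted unitary with fixed $p<1/2$, because the Neumann series for $\Lambda^{-1}$ has weight at most $1/(1-2p)$.

\subsubsection{Closing of the hole}

To follow the inner edge up to the transition, we keep the unitary invariance of the dissipator of Ref.~\cite{SRCP} and leave it otherwise arbitrary. Let
\begin{equation}\label{eq:rotated}
\Phi=(1-p)\,\cU+p\,\Psi\cW,
\end{equation}
where $\Psi$ is any channel and $\cW$ is conjugation by a second, independent, Haar unitary.

\begin{theorem}\label{thm:transition}
Fix $0<p<1$ and suppose that $u(\Psi)\to u$. The map~\eqref{eq:rotated} has the following edges.
\begin{itemize}
\item[(a)] The outer edge has squared radius $(1-p)^2+p^2u$.
\item[(b)] If $p<1/(1+\sqrt u)$, the inner edge has squared radius $(1-p)^2-p^2u$.
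\item[(c)] Suppose that $\Psi^{-1}$ exists and has bounded weight, and that $u(\Psi^{-1})\to\tilde u$. If $p/(1-p)>\sqrt{\tilde u}$, the inner edge has squared radius $p^2/\tilde u-(1-p)^2$.
\end{itemize}
\end{theorem}

The proof uses the fact that the powers of a randomly rotated map are nearly orthogonal.

\begin{lemma}\label{lem:series}
Let $\Theta$ be trace-preserving maps of weight at most a fixed $K$, with $u(\Theta)\to u$. Put $T=\Theta Q\cW$ and $T^0=Q$. Let $g(z)=\sum_kg_kz^k$ have real coefficients and radius of convergence larger than $\sqrt u$. With probability tending to one, the series $g(T)$ converges absolutely and $f(g(T))\le e^{-c\sqrt{\log N}}$, for some $c>0$. Moreover, $v(g(T))^2\to\sum_kg_k^2u^k$ in probability.
\end{lemma}

\begin{proof}
Choose $\sqrt u<w<w_1<w_2$ with $g_k=O(w_2^{-k})$, and let $k_1=\lceil\log^2N\rceil$. For large $N$, Lemma~\ref{lem:moments} of the Appendix applies to $\Theta Q/w$ with $\eps=O(N^{-1/2})$. It gives $\E\,v(T^k)^2\le3w^{2k}$ for $k\le2k_1$.

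By Markov's inequality, with probability tending to one, $Nv(T^k)\le w_1^k$ for all $k_1\le k\le2k_1$. Since $Nv$ is the Hilbert-Schmidt norm, it is submultiplicative, and the bound extends to all $k\ge k_1$. On this event, the series converges absolutely and $\sum_{k\ge k_1}|g_k|v(T^k)=O\big((w_1/w_2)^{k_1}\big)$. Also, for any $k_0$,
\begin{equation}\label{eq:tail}
\E\sum_{k_0\le k<k_1}|g_k|\,v(T^k)=O\big((w/w_2)^{k_0}\big).
\end{equation}

Take $k_0=\lceil\sqrt{\log N}\rceil$. For $k<k_0$, use $f(T^k)\le2K^k/\sqrt N$ from Lemma~\ref{lem:flat}. These terms contribute $N^{-1/2+o(1)}$ to $f(g(T))$. For $k\ge k_0$, use $f\le v$, the tail bounds above, and Markov's inequality. This proves the bound on $f$.

Finally, $\langle T^k,T^{k'}\rangle\to\delta_{kk'}u^k$ in probability for fixed $k,k'$. For $k,k'\ge1$, Lemma~\ref{lem:moments}(b) gives the first two moments. For $k'=0<k$, the inner product is $N^{-2}\Tr T^k$, and $\Tr T^k$ has bounded second moment by Lemma~\ref{lem:moments}(a). For $k=k'=0$, it equals $1-N^{-2}$. The limit of $v(g(T))^2$ follows by truncating the series at a fixed $k_0$, using the tail bounds, and letting $k_0\to\infty$ after $N\to\infty$.
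\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
We have $\Phi=\Lambda\cU$ with $\Lambda=(1-p)\id+p\Psi\cW'$, where $\cW'=\cW\cU^{-1}$ is Haar-random and independent of $U$. In each case we apply Lemma~\ref{lem:series}, condition on $\cW'$, and use Eq.~\eqref{eq:criterion}.

Let $T=\Psi Q\cW'$. For (a), $\Lambda Q=g(T)$ with $g(z)=1-p+pz$. For (b), $\Lambda^{-1}Q=g(T)$ with $g(z)=1/(1-p+pz)$. The radius of convergence is $(1-p)/p>\sqrt u$, and $\sum_kg_k^2u^k=1/[(1-p)^2-p^2u]$.

For (c), let $T=\Psi^{-1}Q\cW'^{-1}$. Then $\cW'\Lambda^{-1}Q\cW'^{-1}=g(T)$ with $g(z)=z/[p+(1-p)z]$. The radius of convergence is $p/(1-p)>\sqrt{\tilde u}$, and $\sum_kg_k^2\tilde u^k=\tilde u/[p^2-(1-p)^2\tilde u]$.
\end{proof}

For the random dissipator of Ref.~\cite{SRCP}, $\Psi$ and $\Psi\cW$ have the same law. The second-order Weingarten formula gives
\begin{equation}
\E\Tr J(\Psi)^2=\frac{N^2d+d^2-d-1}{N^2d^2-1}\longrightarrow\frac1d .
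\end{equation}
Since $\Tr J(\Psi)^2\ge1/d$, it follows that $u(\Psi)\to1/d$ in probability. Equation~\eqref{eq:SRCP}, with $p<p_c$ for the inner radius, is therefore exact at every fixed $d$, and that ensemble attains the bound~\eqref{eq:lower}.

\subsubsection{Reopening of the hole}

Part (c) shows that the behavior beyond $p_c$ depends on more than the unitarity. Let $d-1$ be a prime power and put $q=d^2-d+1$. By Singer's theorem~\cite{singer}, there are residues $s_1,\dots,s_d$ modulo $q$ such that every nonzero residue equals $s_i-s_j$ for exactly one pair $(i,j)$. For $N$ a multiple of $q$, let $\Psi$ have the Kraus operators
\begin{equation}
\frac{1}{\sqrt d}\,Z^{s_j}\otimes\openone,\qquad Z=\sum_{x=0}^{q-1}e^{2\pi ix/q}|x\rangle\langle x| .
\end{equation}

This channel multiplies $|x\rangle\langle y|\otimes X$ by $d^{-1}\sum_je^{2\pi is_j(x-y)/q}$. The squared modulus of this factor is $1$ for $x=y$ and $(d-1)/d^2$ otherwise. Hence
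\begin{equation}
u=\frac1q\Big[1+(q-1)\frac{d-1}{d^2}\Big]=\frac1d,\qquad
\tilde u=\frac1q\Big[1+(q-1)\frac{d^2}{d-1}\Big]=d+1 .
\end{equation}
By Fourier inversion, $\Psi^{-1}$ is a real combination of the conjugations by powers of $Z\otimes\openone$, with coefficients independent of $N$. All parts of Theorem~\ref{thm:transition} thus apply.

The resulting map has the same outer radius as the random ensemble, and the same inner radius for $p<p_c$. Yet it has a hole at every $p$ outside the window
\begin{equation}
\sqrt d\le\frac{p}{1-p}\le\sqrt{d+1}.
\end{equation}
For $d=3$ one can take $\{s_j\}=\{0,1,3\}$ modulo $7$. The hole closes at $p_c\approx0.634$ and is open again for all $p>2/3$.

\section{Arbitrary Unitary Dynamics}
\label{sec:any}

We now allow the unitary and the noise to be chosen together. The gap can then exceed that of Corollary~\ref{cor:lower}, even in comparison with $d=\infty$, and we can find its largest asymptotic value.

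\begin{theorem}\label{thm:any}
(a) Let $0\le p<1/2$. For every $U$, every $d$, and every noise~\eqref{eq:diluted},
\begin{equation}\label{eq:absolute}
R_+^2\ge(1-2p)^{N^2/(N^2-1)} .
\end{equation}
(b) Let $N=2^L$ and $d=1$, and let $E_1$ be a Pauli matrix on one qubit. There is a Clifford unitary $U$ such that, for all $0\le p\le1/2$, each eigenvalue in the spectrum has modulus $(1-2p)^\kappa$ for some $\kappa>0$ with $|\kappa-\frac12|\le N^{-1/2}$.
\end{theorem}

Part (a) uses the determinant of a channel~\cite{WC} and the positivity of the traces of its powers~\cite{WP}. The unitary in part (b) is the one known to cycle through mutually unbiased bases~\cite{chau,WS}. The reduction to orbits in its proof is familiar from noisy cat maps~\cite{nonnenmacher}.

\begin{proof}
(a) The trace of a channel with Kraus operators $F_\mu$ is $\sum_\mu|\Tr F_\mu|^2$, and its eigenvalues lie in the unit disk. Thus $0\le\Tr\Psi^k\le N^2$ for all $k$. Put $s=p/(1-p)<1$. Discarding the odd terms of the logarithmic series, we find
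\begin{equation}
\log\det(\id+s\Psi)=\sum_{k\ge1}\frac{(-1)^{k+1}s^k}{k}\Tr\Psi^k\ge-N^2\sum_{k\ \mathrm{even}}\frac{s^k}{k}=\frac{N^2}{2}\log(1-s^2).
\end{equation}
Since $(1-p)^2(1-s^2)=1-2p$, this gives $|\det\Phi|\ge(1-2p)^{N^2/2}$. The eigenvalue outside the traceless subspace is one, so $|\det\Phi|\le R_+^{N^2-1}$.

(b) Let $\mathbb F$ be the field with $N^2$ elements, and let $\tr:\mathbb F\to\mathbb F_2$ be its trace. The $\mathbb F_2$-bilinear form $\tr(xy^N)$ is nondegenerate. It is alternating, because $x^{N+1}$ lies in the subfield with $N$ elements, on which $\tr$ vanishes. All symplectic spaces of a given dimension are isomorphic, so we can label the Pauli strings as $P_x$, $x\in\mathbb F$, with $P_xP_y$ proportional to $P_{x+y}$ and
\begin{equation}
P_xP_y=(-1)^{\tr(xy^N)}P_yP_x .
\end{equation}
Let $h_0$ generate the cyclic group $H=\{h\in\mathbb F:h^{N+1}=1\}$, of order $N+1$. Multiplication by $h_0$ preserves the form. Hence there is a Clifford unitary with $UP_xU^\dagger=\pm P_{h_0x}$.

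Write $E_1=P_y$. The noise fixes the Pauli strings that commute with $P_y$ and multiplies the others by $1-2p$. For $x\ne0$, the span of the strings $P_{hx}$, $h\in H$, is therefore invariant. On it,
\begin{equation}
\Phi^{N+1}=\pm(1-2p)^{w},
\end{equation}
where $w$ is the number of these strings that anticommute with $P_y$. These spans exhaust the traceless matrices, so $\kappa=w/(N+1)$.

With $a=xy^N\neq0$, we have $N+1-2w=\sum_{h\in H}(-1)^{\tr(ah)}$. Up to sign this is a Kloosterman sum, and for every $a\ne0$ it satisfies
\begin{equation}
\Big|\sum_{h\in H}(-1)^{\tr(ah)}\Big|\le2\sqrt N .
\end{equation}
This is the weight bound for the dual Zetterberg code~\cite{LW}. It gives $|\kappa-\frac12|\le\sqrt N/(N+1)$, which is smaller than both $N^{-1/2}$ and $1/2$.
\end{proof}

For qubit systems, the largest asymptotic gap at $p<1/2$ is therefore $-\frac12\log(1-2p)$, whatever the value of $d$. At $p=1/2$, the whole spectrum of the Clifford map vanishes. The same map is of the form~\eqref{eq:diluted} for any $p>1/2$ and $d=2$, with one $E_j$ proportional to the identity. In that range the gap has no upper bound.

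The effect of the unitary can be seen with the noise held fixed. Under single-qubit dephasing with $0<p<1/2$, Theorems~\ref{thm:outer} and~\ref{thm:inner} give, for a Haar-random unitary,
\begin{equation}
R_\pm^{\pm2}\longrightarrow\tfrac12\big[1+(1-2p)^{\pm2}\big].
\end{equation}
The Clifford unitary instead concentrates the spectrum on a single circle, whose radius is the geometric mean of these two radii.

\section{Conclusions}
\label{sec:conclusions}

We have determined the outer spectral radius of a Haar-random unitary followed by arbitrary independent noise. In large dimension it depends on the noise only through the unitarity. For well-conditioned noise, the inner radius depends only on the unitarity of the inverse.

These results show how far those of Ref.~\cite{SRCP} extend. The gap found there cannot be increased by any independent noise with the same $p$ and $d$. The radii of the annulus, and the point where the hole closes, are shared by all randomly rotated dissipators of unitarity $1/d$, but the persistence of the disk phase is not. For $p\le1/2$, choosing the unitary can replace the term $+p^2/d$ by $-p^2$, and no further gain is possible.

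Several problems remain. We have not shown that the region between the edges is filled, or that the spectrum is a disk where the inner radius formulas cease to apply. The exponents in our error bounds have not been optimized and give no information at the sizes reached by exact diagonalization. We also do not know whether the bound~\eqref{eq:absolute} can be attained for a given Haar-random unitary by noise tailored to it.

\appendix

\section*{Appendix: Proof of the Edge Theorem}

In this Appendix, $A=QAQ$ preserves Hermiticity, $v(A)\le1$, and $f(A)\le\eps$ with $N^{-1/2}\le\eps\le1$. We write
\begin{equation}
J=J(A),\qquad v=v(A),\qquad\theta=\eps^{1/3},\qquad T=A\cU,\qquad X_n=\Tr T^n .
\end{equation}
Both partial traces of $J$ vanish, and the $X_n$ are real.

\subsection{Weingarten calculus review}

For $m\le N$, the moments of a Haar unitary are~\cite{CS}
\begin{equation}\label{eq:wg}
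\E\prod_{i=1}^mU_{x_iy_i}U^*_{x_i'y_i'}=\sum_{\pi,\tau\in S_m}\Wg(\pi^{-1}\tau)\prod_{i=1}^m\delta_{x_i',x_{\tau(i)}}\delta_{y_i',y_{\pi(i)}} .
\end{equation}
In the group algebra of $S_m$, one has $\sum_\alpha\Wg(\alpha)\,\alpha=\prod_{k=1}^m(N+\mathsf m_k)^{-1}$, where the Jucys-Murphy element $\mathsf m_k$ is a sum of $k-1$ transpositions~\cite{novak,ZJ}. Expanding each factor in a geometric series, we obtain, for $m^2\le N$,
\begin{equation}\label{eq:wgsum}
\sum_{\alpha\in S_m}\big|N^m\Wg(\alpha)-\delta_{\alpha,e}\big|\le\prod_{k=1}^m\Big(1-\frac{k-1}{N}\Big)^{-1}-1\le\frac{m^2}{N},
\end{equation}
where $e$ is the identity permutation.

\subsection{Bound on a single network}

The Haar averages below are sums of the tensor networks
\begin{equation}
\omega(\pi,\sigma)=\sum_{a_1,\dots,a_m}\ \sum_{b_1,\dots,b_m}\ \prod_{i=1}^mJ_{b_ia_i,\,b_{\pi(i)}a_{\sigma(i)}},\qquad\pi,\sigma\in S_m .
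\end{equation}
In particular, $\omega(\pi,\pi)=\prod_c\Tr J^{|c|}$, where $c$ runs over the cycles of $\pi$. We bound the other networks by products of operator norms, in the spirit of Ref.~\cite{MS}, choosing the order of contraction at random.

\begin{lemma}\label{lem:network}
If $\pi^{-1}\sigma$ moves $h$ points, then $|\omega(\pi,\sigma)|\le\theta^h$.
\end{lemma}

\begin{proof}
If $\pi$ or $\sigma$ has a fixed point, $\omega$ contains a partial trace of $J$ and vanishes. Otherwise, regard each factor $J$ as a node and each summed index as an edge. No edge joins a node to itself.

Fix an order of the nodes. Contracting the first few of them gives a vector, indexed by the edges that lead to the remaining nodes. Adding the next node multiplies this vector by a flattening of $J$ tensored with an identity matrix. The columns of this flattening are the edges to earlier nodes, and its rows are the edges to later nodes. Hence $|\omega|$ is at most the product of the norms of these $m$ flattenings. Each norm is at most $v\le1$.

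The index $a_i$ joins node $i$ to $\sigma^{-1}(i)$, and $b_i$ joins it to $\pi^{-1}(i)$. For exactly $h$ values of $i$, these three nodes are distinct. If such a node $i$ lies between the other two in the order, its flattening separates $a$ from $b$ and has norm at most $\eps$. In a uniformly random order, this happens with probability $1/3$. So there is an order in which it happens for at least $h/3$ nodes, and $|\omega|\le\eps^{h/3}$.
\end{proof}

\subsection{Moments}

We compare the traces $X_n$ with independent variables $Y_n$. Let $c_n$ be the cyclic shift of the factors of $(\mathbb C^{N^2})^{\otimes n}$, and let $\Pi_n=\frac1n\sum_{t=0}^{n-1}c_n^t$. Take independent, centered, circular complex Gaussian vectors $g_n$ with covariance $\Pi_n$, and set
\begin{equation}
Y_n=n\,\langle g_n|J^{\otimes n}|g_n\rangle .
\end{equation}
These variables are real. Since $J^{\otimes n}$ commutes with the projector $\Pi_n$,
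\begin{equation}\label{eq:variance}
\operatorname{Var}Y_n=n\sum_{t=0}^{n-1}\Tr\big[(J^2)^{\otimes n}c_n^t\big]\ge n\,v^{2n}.
\end{equation}
The inequality holds because every term is a product of traces of powers of $J^2\ge0$.

\begin{lemma}\label{lem:moments}
Let $n_1,\dots,n_k\ge1$ have sum $m$, with $m\theta\le1/2$.
\begin{itemize}
\item[(a)] $\displaystyle\Big|\E\prod_{s=1}^kX_{n_s}-\E\prod_{s=1}^kY_{n_s}\Big|\le5m^2\theta^2\,k!\,n_1\cdots n_k$, and $\displaystyle\Big|\E\prod_{s=1}^kY_{n_s}\Big|\le k!\,n_1\cdots n_k$.
\item[(b)] For even $k$, $\displaystyle\Big|\E\prod_{s=1}^{k/2}\langle T^{n_{2s-1}},T^{n_{2s}}\rangle-v^m\prod_{s=1}^{k/2}\delta_{n_{2s-1},n_{2s}}\Big|\le5m^2\theta^2$.
\end{itemize}
In particular, $\E\,v(T^n)^2\le3$ whenever $4n\theta\le1$.
\end{lemma}

\begin{proof}
(a) Let $\gamma\in S_m$ have cycles of lengths $n_1,\dots,n_k$. Its centralizer $Z(\gamma)$ has at most $k!\,n_1\cdots n_k$ elements. Writing out the traces,
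\begin{equation}\label{eq:expand}
\prod_sX_{n_s}=N^m\sum_{a,a',b,b'}\ \prod_{i=1}^mJ_{b_ia_i,b_i'a_i'}\;U_{a_{\gamma(i)}b_i}\,U^*_{a'_{\gamma(i)}b_i'} .
\end{equation}
Equation~\eqref{eq:wg} then gives
\begin{equation}\label{eq:average}
\E\prod_sX_{n_s}=\sum_{\pi,\tau}N^m\Wg(\pi^{-1}\tau)\,\omega(\pi,\gamma\tau\gamma^{-1}).
\end{equation}

Group the terms according to $\alpha=\pi^{-1}\tau$ and $\beta=\pi^{-1}\gamma\tau\gamma^{-1}$. These satisfy
\begin{equation}\label{eq:conjugate}
\pi^{-1}\gamma\pi=\beta\gamma\alpha^{-1},
\end{equation}
so each pair $(\alpha,\beta)$ arises from at most $|Z(\gamma)|$ pairs $(\pi,\tau)$. The pair $(e,e)$ arises exactly from $\pi=\tau\in Z(\gamma)$.

Put $x=m^2\theta^2\le1/4$, and note that $m^2/N\le x$. At most $m^h$ permutations $\beta$ move exactly $h$ points, and $\sum_{h\ge2}(m\theta)^h\le2x$. Lemma~\ref{lem:network} and Eq.~\eqref{eq:wgsum} therefore yield
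\begin{equation}\label{eq:error}
\Big|\E\prod_sX_{n_s}-\sum_{\pi\in Z(\gamma)}\omega(\pi,\pi)\Big|\le|Z(\gamma)|\,\big[2x+x(1+2x)\big]\le4x\,|Z(\gamma)| .
\end{equation}

By Wick's theorem, $\E\prod_sY_{n_s}$ is a sum over the permutations of the factors that preserve their lengths $n_s$. Each contraction supplies $n\Pi_n$, which is a sum over cyclic shifts. These permutations and shifts enumerate $Z(\gamma)$ exactly once. Hence $\E\prod_sY_{n_s}=\sum_{\pi\in Z(\gamma)}\omega(\pi,\pi)$. Together with $|\omega|\le1$, this proves (a).

(b) The rightmost factor $\cU$ of each power cancels in the inner product. Each $T^{n_s}$ thus becomes an open chain of $n_s$ nodes, in which every node but the last is followed by $\cU$. The inner product joins the output indices of the last nodes of two paired chains, and the input indices of their first nodes. Let $\gamma$ move each node to the next one in its chain, and the last to the first.

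There are now $m-k$ factors $\cU$, and the prefactor is $N^{m-k}$. Extend the permutations $\pi,\tau$ of Eq.~\eqref{eq:wg} to all nodes by letting them exchange the last nodes of paired chains. Then $\gamma\tau\gamma^{-1}$ exchanges the first nodes. Equation~\eqref{eq:average} therefore holds for the product of inner products, with the sum restricted to such $\pi,\tau$, and with $N^{m-k}$ times the Weingarten function of $S_{m-k}$ in place of $N^m\Wg$.

The value of $\pi^{-1}$ is now prescribed at one point of each cycle of $\gamma$. By Eq.~\eqref{eq:conjugate}, each pair $(\alpha,\beta)$ arises from at most one pair $(\pi,\tau)$. The pair $(e,e)$ occurs exactly when paired chains have equal lengths. In that case $\pi$ exchanges the paired chains, and $\omega(\pi,\pi)=v^m$. The error is at most $4x$, as in Eq.~\eqref{eq:error}.
\end{proof}

The constant $5$ leaves room for approximate moments. The entries of $J$ have absolute sum at most $N^2$, so the coefficients in Eq.~\eqref{eq:expand} have absolute sum at most $N^{3m}$. An error $N^{-3m-1}$ in each moment of $U$ thus changes the average in (a) by at most $1/N\le x$. The proof below uses (b) only for $v(T^n)^2$. Writing this quantity with all of its $m=2n$ factors $\cU$ gives the same bound on the coefficients.

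\subsection{Spectral edge}

We now prove Theorem~\ref{thm:edge}. Its assumptions give $\theta\le\ell^{-20/3}$ and $\eta\le1$. Since $\ell\ge2$, Lemma~\ref{lem:moments} applies for all $m\le8\ell^2$.

\subsubsection{Absence of outliers}

Let $r$ be the spectral radius of $T$, and take $n=2\ell^2$. Then $\E\,r^{2n}\le N^2\,\E\,v(T^n)^2\le3N^2$. By Markov's inequality,
\begin{equation}\label{eq:upper}
r^{2\ell^2}\le N^2
\end{equation}
with probability at least $1-3/N^2$. On this event, $r\le e^{\eta^2/2}\le1+\eta^2$. As $\ell\le N$, this proves part (a).

\subsubsection{Eigenvalues along the circle}

Let $v=1$, and fix $\zeta$ on the unit circle. For $t=1,\dots,\ell$, define
\begin{equation}
\phi_t(z)=z^{t(\ell+1)}\Big(\frac{1+\zeta^*z}{2}\Big)^\ell=\sum_n\phi_{t,n}z^n .
\end{equation}
These polynomials involve disjoint sets of powers, all between $\ell+1$ and $2\ell^2$. For each $t$, we have $\sum_n|\phi_{t,n}|=1$, and hence $\sum_n|\phi_{t,n}|^2\ge1/(\ell+1)$. Put
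\begin{equation}
S_t=\Tr\phi_t(T)=\sum_n\phi_{t,n}X_n,\qquad S_t'=\sum_n\phi_{t,n}Y_n,\qquad\sigma_t^2=\E|S_t'|^2 .
\end{equation}

The $S_t'$ are independent, and $\sigma_t\ge1$ by Eq.~\eqref{eq:variance}. Each is a polynomial of degree two in Gaussian variables, so hypercontractivity~\cite{janson} gives $\E|S_t'|^4\le81\sigma_t^4$. Define
\begin{equation}
G=\frac1\ell\sum_{t=1}^\ell\frac{|S_t|^2}{\sigma_t^2},
\end{equation}
and define $G'$ likewise from the $S_t'$. Then $\E(G'-1)^2\le81/\ell$.

The variable $(G-1)^2$ is a polynomial of degree four in the $X_n$, whose coefficients have absolute sum at most $4$. By Lemma~\ref{lem:moments}(a),
\begin{equation}
\E(G-1)^2\le\frac{81}{\ell}+O(\ell^{12}\theta^2)=O(1/\ell).
\end{equation}
With probability $1-O(1/\ell)$, we thus have $G\ge1/4$, and so $|S_t|\ge1/2$ for some $t$. Some eigenvalue $\lambda$ then satisfies $|\phi_t(\lambda)|\ge1/(2N^2)$.

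On the event~\eqref{eq:upper}, $|\lambda|^{t(\ell+1)}\le N^2$. It follows that $|(\lambda+\zeta)/2|^\ell\ge N^{-5}$, and therefore
\begin{equation}
|\lambda-\zeta|^2=2+2|\lambda|^2-|\lambda+\zeta|^2\le2+2e^{\eta^2}-4e^{-10\eta^2}\le44\eta^2 .
\end{equation}

Finally, apply this to $\lceil\sqrt\ell\,\rceil$ equally spaced points $\zeta$. The total failure probability is $O(1/\sqrt\ell)$. Every point of the unit circle is within $\pi/\sqrt\ell\le4\eta$ of one of these points, and hence within $11\eta$ of an eigenvalue. This proves part (b). \hfill$\square$

\begin{thebibliography}{99}

\bibitem{review} L. S\'a, P. Ribeiro, and S. Denisov, What we talk about when we talk about dissipative quantum chaos, arXiv:2605.21628.

\bibitem{bruzda} W. Bruzda, V. Cappellini, H.-J. Sommers, and K. \.Zyczkowski, Random quantum operations, Phys. Lett. A \textbf{373}, 320 (2009).

\bibitem{SRCP} L. S\'a, P. Ribeiro, T. Can, and T. Prosen, Spectral transitions and universal steady states in random Kraus maps and circuits, Phys. Rev. B \textbf{102}, 134310 (2020).

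\bibitem{wold} K. Wold, P. Ribeiro, and S. Denisov, Spectra of noisy parameterized quantum circuits: Single-ring universality, arXiv:2405.11625.

\bibitem{matsoukas} A. S. Matsoukas-Roubeas, T. Prosen, and A. del Campo, Quantum chaos and coherence: Random parametric quantum channels, arXiv:2305.19326.

\bibitem{pereira} R. M. C. Pereira \emph{et al.}, Dissipation-induced threshold on integrability footprints, arXiv:2504.10255.

\bibitem{feinberg} J. Feinberg, R. Scalettar, and A. Zee, ``Single ring theorem'' and the disk-annulus phase transition, J. Math. Phys. \textbf{42}, 5718 (2001).

\bibitem{GKZ} A. Guionnet, M. Krishnapur, and O. Zeitouni, The single ring theorem, Ann. Math. \textbf{174}, 1189 (2011).

\bibitem{GZ} A. Guionnet and O. Zeitouni, Support convergence in the single ring theorem, Probab. Theory Relat. Fields \textbf{154}, 661 (2012).

\bibitem{BG} F. Benaych-Georges, Exponential bounds for the support convergence in the single ring theorem, J. Funct. Anal. \textbf{268}, 3492 (2015).

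\bibitem{aravinda} S. Aravinda, S. A. Rather, and A. Lakshminarayan, From dual-unitary to quantum Bernoulli circuits: Role of the entangling power in constructing a quantum ergodic hierarchy, Phys. Rev. Research \textbf{3}, 043034 (2021).

\bibitem{vijay} B. Vijaywargia and A. Lakshminarayan, Quantum-classical correspondence in quantum channels, arXiv:2407.14067.

\bibitem{hastings} M. B. Hastings, Random unitaries give quantum expanders, Phys. Rev. A \textbf{76}, 032315 (2007).

\bibitem{GJN} C. E. Gonz\'alez-Guill\'en, M. Junge, and I. Nechita, On the spectral gap of random quantum channels, arXiv:1811.08847.

\bibitem{LY} C. Lancien and P. Youssef, A note on quantum expanders, arXiv:2302.07772.

\bibitem{BC} C. Bordenave and B. Collins, Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations, Invent. Math. \textbf{237}, 221 (2024).

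\bibitem{timhadjelt} S. Timhadjelt, Non-Hermitian expander obtained with Haar distributed unitaries, arXiv:2406.10029.

\bibitem{BQZ} C. Bordenave, Y. Qiu, and Y. Zhang, Spectral gap of sparse bistochastic matrices with exchangeable rows, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{56}, 2971 (2020).

\bibitem{BZ} C. Bordenave and Y. Zhu, A second eigenvalue lower bound for the directed configuration model, arXiv:2611.07104.

\bibitem{wallman} J. Wallman, C. Granade, R. Harper, and S. T. Flammia, Estimating the coherence of noise, New J. Phys. \textbf{17}, 113020 (2015).

\bibitem{BHH} F. G. S. L. Brand\~ao, A. W. Harrow, and M. Horodecki, Local random quantum circuits are approximate polynomial-designs, Commun. Math. Phys. \textbf{346}, 397 (2016).

\bibitem{singer} J. Singer, A theorem in finite projective geometry and some applications to number theory, Trans. Am. Math. Soc. \textbf{43}, 377 (1938).

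\bibitem{WC} M. M. Wolf and J. I. Cirac, Dividing quantum channels, Commun. Math. Phys. \textbf{279}, 147 (2008).

\bibitem{WP} M. M. Wolf and D. P\'erez-Garc\'ia, The inverse eigenvalue problem for quantum channels, arXiv:1005.4545.

\bibitem{chau} H. F. Chau, Unconditionally secure key distribution in higher dimensions by depolarization, IEEE Trans. Inf. Theory \textbf{51}, 1451 (2005).

\bibitem{WS} W. K. Wootters and D. M. Sussman, Discrete phase space and minimum-uncertainty states, arXiv:0704.1277.

\bibitem{nonnenmacher} S. Nonnenmacher, Spectral properties of noisy classical and quantum propagators, Nonlinearity \textbf{16}, 1685 (2003).

\bibitem{LW} G. Lachaud and J. Wolfmann, The weights of the orthogonals of the extended quadratic binary Goppa codes, IEEE Trans. Inf. Theory \textbf{36}, 686 (1990).

\bibitem{CS} B. Collins and P. \'Sniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Commun. Math. Phys. \textbf{264}, 773 (2006).

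\bibitem{novak} J. Novak, Jucys-Murphy elements and the unitary Weingarten function, Banach Center Publ. \textbf{89}, 231 (2010).

\bibitem{ZJ} P. Zinn-Justin, Jucys-Murphy elements and Weingarten matrices, Lett. Math. Phys. \textbf{91}, 119 (2010).

\bibitem{MS} J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, J. Funct. Anal. \textbf{262}, 2272 (2012).

\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, Cambridge, 1997), Chap.~5.

\end{thebibliography}

\end{document}
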